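# A DIMENSION DICHOTOMY FOR SMOOTH UNIFORMLY LIPSCHITZIAN GENERALIZED ASYMPTOTICALLY QUASI-NONEXPANSIVE MAPPINGS AND LOWER BOUNDS FOR A HYBRID METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a uniformly Lipschitzian generalized asymptotically quasi-nonexpansive mapping in a Hilbert space, with additive errors $c_n$. Suppose that $T$ is defined and uniformly of class $C^{2,\sigma}$, $0<\sigma\le1$, on balls of a fixed radius about its fixed points, and that $T$ is not asymptotically quasi-nonexpansive. We determine the exponents $\kappa>0$ for which $c_n=O(n^{-\kappa})$ is possible. They are $\kappa\le1/(1+\sigma)$ in every finite dimension $d\ge2$, and $\kappa<1$ in infinite dimension. For $\sigma=1$, all of them are realized by real-analytic mappings. The same exponents limit the speed of the hybrid method of Cholamjiak, Cholamjiak and Suantai for families containing such a mapping. This holds from every starting point outside the solution set, provided the errors supplied to the method are positive, nonincreasing and overestimated by a fixed factor.

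2020 *Mathematics Subject Classification.* 47H09, 47H10, 47J26.

*Key words and phrases.* generalized asymptotically quasi-nonexpansive mapping, hybrid method, lower bound, linearization, W-mapping.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of $T:C\to C$. The mapping $T$ is called

(i) *uniformly $L$-Lipschitzian* if every $T^n$ is $L$-Lipschitz (we take $L\ge1$);

(ii) *generalized asymptotically quasi-nonexpansive* [17] if $F(T)\neq\emptyset$ and there are $k_n\ge1$ and $c_n\ge0$ with $k_n\to1$, $c_n\to0$ and
$$\|T^nx-p\|\le k_n\|x-p\|+c_n\qquad(x\in C,\ p\in F(T),\ n\in\mathbb N);\tag{1.1}$$

(iii) *generalized asymptotically nonexpansive* if, for such sequences,
$$\|T^nx-T^ny\|\le k_n\|x-y\|+c_n\qquad(x,y\in C,\ n\in\mathbb N);\tag{1.2}$$

(iv) *asymptotically quasi-nonexpansive*, respectively *asymptotically nonexpansive*, if (1.1), respectively (1.2), holds with $c_n=0$ and some $k_n\to1$;

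(v) *properly generalized* if it satisfies (ii) but is not asymptotically quasi-nonexpansive.

Closely related classes were studied by Bruck, Kuczumow and Reich [2] in 1993, by Sahu [15] in 2005, and by Alber, Chidume and Zegeye [1] in 2006. Examples separating such classes are surveyed by Kim [8].

In 2003, Nakajo and Takahashi [13] obtained strong convergence for nonexpansive mappings by the CQ method. Kim and Xu [9] treated asymptotically nonexpansive mappings in 2006 by adding a slack term to its cuts. The shrinking projection method was introduced by Takahashi, Takeuchi and Kubota [18] in 2008.

In 2013, Cholamjiak, Cholamjiak and Suantai [3] admitted the additive errors $c_n$ into a scheme for a countable family $\{T_i\}$ and an equilibrium problem. Let $T_i$ satisfy (1.1) with constants $k_{i,n},c_{i,n}$. The W-mapping of Nakajo, Shimoji and Takahashi [12] is $W_n=U_{1,n}$, where
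$$U_{n+1,n}=I,\qquad U_{i,n}=\alpha_{i,n}T_i^nU_{i+1,n}+(1-\alpha_{i,n})I\quad(1\le i\le n).$$
Put $\pi_{i,n}=\alpha_{1,n}\cdots\alpha_{i,n}\,k_{1,n}\cdots k_{i-1,n}$ and
$$\gamma_n=1+\sum_{i=1}^n\pi_{i,n}(k_{i,n}-1),\qquad\varepsilon_n=\sum_{i=1}^n\pi_{i,n}c_{i,n}.$$
Their main result takes the following form. Conditions (A1)–(A4) are recalled in Section 2.

**Theorem 1.1** ([3]). *Let $T_i:C\to C$ be uniformly $L_i$-Lipschitzian and generalized asymptotically quasi-nonexpansive, and let the bifunction $F$ satisfy (A1)–(A4). Let $\Omega=\bigcap_iF(T_i)\cap EP(F)$ be nonempty and bounded. Assume $0<\underline\alpha\le\alpha_{i,n}\le\overline\alpha<1$, $0\le\beta_n\le\beta<1$, $\inf r_n>0$, $\gamma_n\to1$ and $\varepsilon_n\to0$. Given $x_0\in H$, put $C_1=C$, $x_1=P_Cx_0$ and*
$$\begin{cases}u_n\in C,\quad F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ y_n=\beta_nu_n+(1-\beta_n)W_nu_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|^2\le\|x_n-z\|^2-\beta_n(1-\beta_n)\|W_nu_n-u_n\|^2+(1-\beta_n)\theta_n\},\\ x_{n+1}=P_{C_{n+1}}x_0,\end{cases}\tag{1.3}$$
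*where $\theta_n=(\gamma_n\nabla_n+\varepsilon_n)^2-\nabla_n^2$ and $\nabla_n=\sup_{z\in\Omega}\|x_n-z\|$. Then $x_n\to z_0=P_\Omega x_0$.*

The cut printed in [3] contains $\|W_nx_n-x_n\|$. The proof that $\Omega\subset C_n$ requires $\|W_nu_n-u_n\|$, which we use. The two cuts agree when $F=0$ or $\beta_n=0$. The condition on $r_n$ is taken from the proof in [3]. Our proofs do not use the conclusion of Theorem 1.1.

The theorem gives no rate, and its slack $\theta_n$ is built from the errors $c_{i,n}$.

**Question.** How fast can the errors of a smooth properly generalized mapping decay, and how fast can (1.3) converge for such a mapping?

Let $0<\sigma\le1$. We say that $T$ is *$C^{2,\sigma}$ near $F(T)$* if, for some $\delta>0$, the balls $B(p,\delta)$, $p\in F(T)$, lie in $C$, and on these balls $D^2T$ exists and is bounded and $\sigma$-Hölder, uniformly in $p$. In $\mathbb R^d$ this holds with $\sigma=1$ whenever $F(T)$ is a compact subset of the interior of $C$ and $T$ is $C^3$ near it.

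For uniformly Lipschitzian, properly generalized mappings that are $C^{2,\sigma}$ near $F(T)$, we prove the following classification (Corollary 4.5).

| Space | Exponents for which $c_n=O(n^{-\kappa})$ is possible |
|---|---|
| $2\le\dim H<\infty$ | $0<\kappa\le1/(1+\sigma)$ |
| $\dim H=\infty$ | $0<\kappa<1$ |

Thus, for $\sigma=1$, the critical exponent in finite dimension is $1/2$ and is attained. In infinite dimension it is $1$ and is not attained. In particular, square-summable errors can always be removed from such a mapping of $\mathbb R^d$ with $\sigma=1$, while this fails for rational mappings of $\ell^2$. Theorems 4.7 and 4.8 give the resulting lower bounds for (1.3), under stated conditions on the errors supplied to it. Pang [14] proved lower bounds for Haugazeau's related method on particular examples. The bounds here apply to every family with one smooth properly generalized member.

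The proofs compare $T^n$ with its linearization. Adding the Taylor errors of $n$ steps gives a discrepancy $O(n\|x-p\|^2)$, and the main work is to beat this elementary bound. We replace $n$ by $n^{1-\eta}$, with $\eta=\eta(L,\sigma)>0$, in every Hilbert space, and by $n^{1/(1+\sigma)}$ in finite dimension.

We use several classical ideas: averaging (see [16]), the mean ergodic theorem, the time-reversal symmetry of quadratic vector fields, and Landau's interpolation argument. The infinite-dimensional example conjugates a fixed point free affine isometry by an inversion. For such isometries and the growth of their orbits, see Edelstein [7] and de Cornulier, Tessera and Valette [6]. Our translation vector is a discrete form of the Mandelbrot–Van Ness kernel [11].

## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$. For $F:C\times C\to\mathbb R$, let $EP(F)=\{x\in C:F(x,y)\ge0\ \forall y\in C\}$. The standard conditions, for all $x,y,z\in C$, are:

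(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([5]). *Under (A1)–(A4), $EP(F)$ is closed and convex, the first line of (1.3) has a unique solution $u_n$, and $\|u_n-p\|\le\|x_n-p\|$ for $p\in EP(F)$.*

**Lemma 2.2** ([4]; [3, Lemmas 2.9 and 3.1(i)]). *For a family as in Theorem 1.1, each $F(T_i)$ is closed and convex, and $\|W_nx-p\|\le\gamma_n\|x-p\|+\varepsilon_n$ for $x\in C$ and $p\in\bigcap_iF(T_i)$.*

**Lemma 2.3** ([10]). *If $A$ is a linear operator on a Hilbert space with $\sup_n\|A^n\|<\infty$, then $m^{-1}\sum_{i=0}^{m-1}A^i$ converges strongly to a projection onto $\ker(I-A)$.*

**Lemma 2.4.** *Let $g:H\to H$ and let $A$ be linear. Suppose that $k,c,\Lambda\ge0$ and that $\|gx-Ax\|\le\Lambda\|x\|^2$ and $\|gx\|\le k\|x\|+c$ for all $x$. Then $\|gx\|\le(k+\sqrt{8\Lambda c})\|x\|$ for all $x$.*

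*Proof.* Testing on the sphere of radius $\rho$ gives $\|A\|\le k+c/\rho+\Lambda\rho$. Hence $\|gx\|\le(k+c/\rho+2\Lambda\rho)\|x\|$ for $\|x\|\le\rho$. This also holds for $\|x\|\ge\rho$, by the second hypothesis. Take the infimum over $\rho>0$. □

A *quadratic map* is a map $Q(x)=Q(x,x)$, where $Q(\cdot,\cdot)$ is bounded, symmetric and bilinear. Put $\|Q\|=\sup_{\|x\|\le1}\|Q(x)\|$. On a Hilbert space, polarization and the parallelogram law give
$$\|Q(x,y)\|\le\|Q\|\|x\|\|y\|,\qquad\|Q(x)-Q(y)\|\le\|Q\|\|x-y\|\|x+y\|.\tag{2.1}$$

## 3. Results for sequences of mappings

Fix $L\ge1$ and $1<s\le2$. In this section, $a\lesssim b$ means $a\le Kb$ with $K$ depending only on $L$ and $s$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

Call a sequence $(f_j)_{j\in\mathbb Z}$ of self-maps of $H$ *admissible* if it has the following two properties.

(a) Each $f_j$ fixes $0$, and all compositions $f_{j,n}=f_{j+n-1}\circ\cdots\circ f_j$ are $L$-Lipschitz. Here $f_{j,0}=I$.

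(b) There are $M\ge0$, bounded linear maps $A_j$ and quadratic maps $Q_j$ such that $\|Q_j\|\le M$ and
$$\|f_jx-A_jx-Q_j(x)\|\le M^s\|x\|^{1+s}\qquad(j\in\mathbb Z,\ x\in H).$$

The operators $A_{j,n}=A_{j+n-1}\cdots A_j=Df_{j,n}(0)$ have norm at most $L$. Put
$$Q_{j,n}=\sum_{i=0}^{n-1}A_{j+i+1,n-1-i}\,Q_{j+i}\circ A_{j,i},\qquad P_{j,n}=A_{j,n}+Q_{j,n}.$$
Then
$$Q_{j,a+b}=A_{j+b,a}Q_{j,b}+Q_{j+b,a}\circ A_{j,b}.\tag{3.1}$$
Let $q_n=\sup_j\max_{k\le n}\|Q_{j,k}\|$. Splitting into blocks of length at most $m$ gives
$$q_N\le2L^3(N/m)q_m\qquad(m\le N).\tag{3.2}$$
Let $M_n$ be the least $M\ge q_n$ such that
$$\|f_{j,k}x-P_{j,k}x\|\le M^s\|x\|^{1+s}\qquad(j\in\mathbb Z,\ k\le n,\ x\in H).$$
It is finite by the next lemma with $m=1$. Considering $M_n\|x\|\le1$ and $M_n\|x\|\ge1$ separately, we get
$$\|f_{j,n}x-A_{j,n}x\|\le2LM_n\|x\|^2.\tag{3.3}$$

**Lemma 3.1.** *For every admissible sequence and $m\le N$,*
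$$M_N\lesssim(N/m)^{1/s}M_m+\big((N/m)q_mq_N\big)^{1/2}.$$

*Proof.* Denote the right side by $\mu$. By (3.2), $q_N\lesssim\mu$. Fix $j$, $k\le N$ and $x$. If $\mu\|x\|\ge1$, then
$$\|f_{j,k}x-P_{j,k}x\|\le2L\|x\|+q_N\|x\|^2\lesssim\mu^s\|x\|^{1+s}.$$

Suppose $\mu\|x\|\le1$. For $a\le N$, $b\le m$ and $\|y\|\le L\|x\|$, identity (3.1) gives
$$P_{i+b,a}(f_{i,b}y)-P_{i,a+b}y=A_{i+b,a}(f_{i,b}y-P_{i,b}y)+Q_{i+b,a}(f_{i,b}y)-Q_{i+b,a}(A_{i,b}y).$$
By (2.1) and $q_N\|x\|\lesssim1$, the norm of this vector is
$$\lesssim M_m^s\|x\|^{1+s}+q_N\|x\|\big(q_m\|x\|^2+M_m^s\|x\|^{1+s}\big)\lesssim M_m^s\|x\|^{1+s}+q_mq_N\|x\|^3.$$
The vector $P_{j+t,k-t}(f_{j,t}x)$ equals $P_{j,k}x$ at $t=0$ and $f_{j,k}x$ at $t=k$. Move $t$ from $0$ to $k$ in at most $2N/m$ steps of length at most $m$. Since $s\le2$, we obtain
$$\|f_{j,k}x-P_{j,k}x\|\lesssim\mu^s\|x\|^{1+s}+\mu^2\|x\|^3\lesssim\mu^s\|x\|^{1+s}.\qquad\square$$

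The next lemma shows that the uniform Lipschitz condition forces cancellation among the quadratic terms.

**Lemma 3.2.** *There are numbers $\omega_k\to0$, depending only on $L$ and $s$, such that every admissible sequence in every Hilbert space satisfies*
$$q_{kn}\le\omega_k\,k\,M_n\qquad(k,n\in\mathbb N).$$

*Proof.* The proof has five steps.

**Step 1.** Reduce to $n=1$.

Let $\omega_k'\le L^3$ be the supremum of $q_k/k$ over all admissible sequences with $M_1\le1$. Replacing $f_j(x)$ by $\lambda f_j(x/\lambda)$ divides $q_k$ and $M_1$ by $\lambda$. Hence $q_k\le\omega_k'kM_1$ for every admissible sequence. Apply this to $(f_{j+in,n})_{i\in\mathbb Z}$, and use (3.1) for an incomplete last block. This gives
$$q_{kn}\le(L\omega_k'k+L^2)M_n.$$
It therefore suffices to prove $\omega_k'\to0$.

Suppose this fails. Since $\|Q_{j,N}\|\le L^3N$ when $M_1\le1$, after shifting indices we find $b>0$, admissible sequences $(f_j^\nu)_j$ on spaces $H_\nu$ with $M_1\le1$, integers $N_\nu\to\infty$, and unit vectors $a_\nu$ such that
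$$\|Q^\nu_{0,N_\nu}(a_\nu)\|\ge bN_\nu.\tag{3.4}$$

**Step 2.** Construct a limit space.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For bounded arrays $x=(x_j^\nu)_{\nu\in\mathbb N,\,j\in\mathbb Z}$ with $x_j^\nu\in H_\nu$, put
$$\langle x,y\rangle=\lim_{\mathcal U}\frac1{N_\nu}\sum_{j=0}^{N_\nu-1}\langle x_j^\nu,y_j^\nu\rangle.$$
This semi-inner product is invariant under shifts of $j$. Dividing by the null arrays and completing, we obtain a Hilbert space $(\mathcal H,|\cdot|)$.

Let $\mathcal B$ be the closure in $\mathcal H$ of the arrays bounded by $1$. It is closed, bounded, convex and symmetric. Hence $X=\bigcup_{t>0}t\mathcal B$ is a Banach space with unit ball $\mathcal B$. Its norm, written $\|\cdot\|_\infty$, dominates $|\cdot|$.

On arrays define
$$(\mathbf fx)^\nu_{j+1}=f_j^\nu x_j^\nu,\qquad(\mathbf Ax)^\nu_{j+1}=A_j^\nu x_j^\nu,\qquad\mathbf Q(x,y)^\nu_{j+1}=Q_j^\nu(x_j^\nu,y_j^\nu).$$
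All powers of $\mathbf f$ and $\mathbf A$ are $L$-Lipschitz for $|\cdot|$. They extend to $\mathcal H$ and map $t\mathcal B$ into $Lt\mathcal B$. For arrays bounded by $t$, (2.1) gives
$$|\mathbf Q(x,y)-\mathbf Q(x',y')|\le t(|x-x'|+|y-y'|).$$
Thus $\mathbf Q$ extends to a symmetric bilinear map on $X$ with $\|\mathbf Q(x,y)\|_\infty\le\|x\|_\infty\|y\|_\infty$.

Put $\mathbf Q_m(x)=\sum_{i=0}^{m-1}\mathbf A^{m-1-i}\mathbf Q(\mathbf A^ix)$. On arrays, $\mathbf Q_m(x)^\nu_{j+m}=Q^\nu_{j,m}(x_j^\nu)$. Lemma 3.1 and (3.2) give $M_m\lesssim m$ for each $\nu$, so by continuity
$$|\mathbf f^mx-\mathbf A^mx-\mathbf Q_m(x)|\lesssim m^s\|x\|_\infty^{1+s}\qquad(x\in X).\tag{3.5}$$

Let $\mathbf P$ be the projection given by Lemma 2.3 for $\mathbf A$ on $\mathcal H$. It maps $\mathcal B$ into $L\mathcal B$. Therefore $R=\mathbf P\mathbf Q$ is a quadratic self-map of the Banach space
$$X_0=\{x\in X:\mathbf Ax=x\}.$$
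For $x\in X_0$ we have $\mathbf Q_m(x)=\sum_{i=0}^{m-1}\mathbf A^i\mathbf Q(x)$. Hence
$$|m^{-1}\mathbf Q_m(x)-R(x)|\to0\quad\text{uniformly on compact subsets of }X_0.\tag{3.6}$$

**Step 3.** Show that the flow of $R$ is uniformly Lipschitzian in forward time.

Let $\varphi_t$ be the local flow of $x'=R(x)$ in $X_0$. Suppose $\varphi_tx$ exists on $[0,\tau]$. By (3.6),
$$\delta_m=\max_{0\le t\le\tau}|m^{-1}\mathbf Q_m(\varphi_tx)-R(\varphi_tx)|\to0.$$
Fix $m$ and put $\rho=\tau/(km)$, with $k$ large. For $0\le t\le\tau-m\rho$ we have $\varphi_{t+m\rho}x=\varphi_tx+m\rho R(\varphi_tx)+O(\rho^2)$. So (3.5) gives
$$|\mathbf f^m(\rho\varphi_tx)-\rho\varphi_{t+m\rho}x|\le m\rho^2\delta_m+O(\rho^{1+s}),$$
with a constant independent of $t$ and $k$. Apply this at $t=0,m\rho,\dots,(k-1)m\rho$. The remaining power of $\mathbf f$ multiplies each error by at most $L$, and therefore
$$|\rho^{-1}\mathbf f^{km}(\rho x)-\varphi_\tau x|\le L\tau\delta_m+O(\rho^{s-1}).$$
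Let $k\to\infty$, using $s>1$, and then let $m\to\infty$. Since $\mathcal B$ is closed in $\mathcal H$, we obtain
$$\|\varphi_\tau x\|_\infty\le L\|x\|_\infty,\qquad|\varphi_\tau x-\varphi_\tau y|\le L|x-y|\tag{3.7}$$
whenever the solutions exist on $[0,\tau]$. As $R$ is Lipschitz on bounded sets, the first inequality shows that all solutions exist for all $\tau\ge0$.

**Step 4.** Show that $R=0$.

Since $R(-x)=R(x)$, the solutions also exist for negative time, and $\varphi_{-t}y=-\varphi_t(-y)$. In particular $|\varphi_{-t}y|\le L|y|$ for $t>0$.

Homogeneity gives $\varphi_t(\lambda x)=\lambda\varphi_{\lambda t}x$. By (3.7), this is an $L|x|$-Lipschitz function of $\lambda$ with values in $\mathcal H$. Differentiating at $\lambda=1$, we get
$$|\varphi_tx+tR(\varphi_tx)|\le L|x|.$$
Take $x=\varphi_{-t}y$. Then $t|R(y)|\le(L^2+1)|y|$ for every $t>0$, so $R(y)=0$.

**Step 5.** Contradict (3.4).

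Put $y_j^\nu=A^\nu_{0,j}a_\nu$ for $j\ge0$ and $y_j^\nu=0$ for $j<0$. The arrays $y$ and $\mathbf Ay$ differ only at $j=0$, so $y\in X_0$. By Step 4 and (3.6), $|\mathbf Q_m(y)|/m\to0$.

Suppressing $\nu$, we have for $N\ge m$
$$\sum_{j=0}^{N-m}A_{j+m,N-m-j}Q_{j,m}(y_j)=\sum_{l=0}^{N-1}w_l\,A_{l+1,N-1-l}Q_l(y_l),$$
where $0\le w_l\le m$, and $w_l=m$ for all but at most $2m$ indices. Consequently
$$m\|Q_{0,N}(a)\|\le L\sum_{j=0}^{N-1}\|Q_{j,m}(y_j)\|+2m^2L^3.$$
Divide by $mN$, apply the Cauchy–Schwarz inequality, and pass to the limit along $\mathcal U$. By (3.4), $b\le L|\mathbf Q_m(y)|/m$ for every $m$. This is a contradiction. □

**Lemma 3.3.** *There is $\eta\in(0,1)$, depending only on $L$ and $s$, such that $M_n\lesssim n^{1-\eta}M_1$ for every admissible sequence in every Hilbert space.*

*Proof.* Lemmas 3.1 and 3.2 give $M_{kn}\lesssim(k^{1/s}+k\sqrt{\omega_k})M_n$. Hence there is $k\ge4$, depending only on $L$ and $s$, with $M_{kn}\le(k/2)M_n$ for all $n$. Put $\eta=\log2/\log k$. Iteration and the monotonicity of $M_n$ give $M_n\le kn^{1-\eta}M_1$. □

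In the rest of this section, $H=\mathbb R^d$ and $f_j=f$ for all $j$. Implicit constants may also depend on $d$. We write $A=Df(0)$ and $Q_{(n)}=Q_{0,n}$. The estimates must be uniform in $A$, because in the application $A$ varies with the fixed point.

**Lemma 3.4.** *For every $N$, the interval $[1,N]$ can be divided into $\lesssim1$ intervals $[m,n]$ with integer endpoints, each of which satisfies*
$$q_n\lesssim q_m\qquad\text{or}\qquad(n/m)q_m\lesssim q_n.\tag{3.8}$$

*Proof.* Write the moduli of the eigenvalues of $A$ as $e^{-1/\tau}$ with $\tau\in[0,\infty]$. First divide $[1,N]$ at those integers $\lfloor\tau\rfloor$ and $\lceil\tau\rceil$ that lie in it. A piece $[m,n]$ with $n\le2m$ satisfies the first alternative, by (3.2).

Consider a piece with $n>2m$. No $\tau$ lies in $(m,n)$. So every eigenvalue of $B=A^m$ has modulus at most $e^{-1}$ or at least $e^{-m/n}\ge e^{-1/2}$. The matrix inequality $\|Z^{-1}\|\le\|Z\|^{d-1}/|\det Z|$ shows that $\|(z-B)^{-1}\|\lesssim1$ on the circle $|z|=1/2$. Let $\Pi$ be the real spectral projection for the eigenvalues outside this circle. Cauchy's formula gives
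$$\|B^i(I-\Pi)\|\lesssim2^{-i}\qquad(i\ge0).\tag{3.9}$$
Put $E=\Pi\mathbb R^d$ and $U=B|_E$. For $0\le i\le n/m$ we have $|\det U^i|\ge e^{-d}$, and hence $\|U^{\pm i}\|\lesssim1$.

On the space of quadratic maps $E\to E$, define $\mathcal VZ=U^{-1}Z\circ U$. Then $\|\mathcal V^i\|\lesssim1$ for $0\le i\le n/m$. Put
$$Y=\Pi Q_{(m)}|_E,\qquad Z_k=\sum_{i=0}^{k-1}\mathcal V^iY,\qquad w_k=\max_{j\le k}\|Z_j\|.$$
These all vanish if $E=\{0\}$. By (3.1), (2.1) and (3.9),
$$Q_{(km)}=\sum_{i=0}^{k-1}B^{k-1-i}Q_{(m)}\circ B^i=U^{k-1}Z_k\circ\Pi+O(q_m).$$
Using (3.1) for an incomplete last block, we obtain
$$q_t\asymp q_m+w_{\lfloor t/m\rfloor}\qquad(t\in\mathbb N,\ m\le t\le n).\tag{3.10}$$

Give the quadratic maps on $E$ the Hilbert–Schmidt inner product of their bilinear maps. Its norm is equivalent to $\|\cdot\|$, with constants depending only on $d$. Take a singular value decomposition $(I-\mathcal V)v_l=\lambda_le_l$, where $(v_l)$ and $(e_l)$ are orthonormal bases and $\lambda_l\ge0$. Write $Y=\sum_ly_le_l$. We claim that, with $1/0=\infty$,
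$$w_k\asymp\max_l|y_l|\min\{k,1/\lambda_l\}\qquad(1\le k\le n/m).\tag{3.11}$$
For $j\le k$, the sum $\sum_{i=0}^{j-1}\mathcal V^ie_l$ has norm $\lesssim k$. If $\lambda_l>0$, it also equals $(v_l-\mathcal V^jv_l)/\lambda_l$. This proves the upper bound. For the lower bound, take the $e_l$-coordinate in the identity
$$Y=\frac1kZ_k+(I-\mathcal V)\frac1k\sum_{j=0}^{k-1}Z_j.$$
It gives $|y_l|\lesssim(1/k+\lambda_l)w_k$, as required.

By (3.10) and (3.11), $q_t\asymp\psi(t)$ for integers $t\in[m,n]$, where
$$\psi(t)=\max\Big\{q_m,\ \max_l|y_l|\min\{t/m,1/\lambda_l\}\Big\}.$$
The interval $[m,n]$ splits into $\lesssim1$ real intervals on each of which $\psi$ is constant or proportional to $t$. Round their endpoints both up and down. Each resulting piece either lies in one of these intervals or has length one. In both cases it satisfies (3.8). □

**Lemma 3.5.** *For a constant admissible sequence in $\mathbb R^d$, $M_N\lesssim N^{1/s}M_1$.*

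*Proof.* It suffices to prove $M_n\lesssim(n/m)^{1/s}M_m$ for each of the boundedly many pieces $[m,n]$ in Lemma 3.4. If $q_n\lesssim q_m$, this follows from Lemma 3.1 and $1/2\le1/s$.

In the other case put $b=q_m/m$, so that $bn\lesssim q_n$. Lemma 3.1 and (3.2) give
$$M_t\lesssim(t/m)^{1/s}M_m+bt\qquad(t\ge m).\tag{3.12}$$
It remains to show that $bn\lesssim(n/m)^{1/s}M_m$. Let $k$ be an integer, to be chosen. If $n\le km$, then $bn\le kM_m$. Otherwise $t=\lceil n/k\rceil$ satisfies $m\le t\le n\le kt\le2n$. By Lemma 3.2 and (3.12),
$$bn\lesssim q_{kt}\le\omega_kkM_t\lesssim\omega_kk(n/m)^{1/s}M_m+\omega_kbn,$$
with constants independent of $k$. Choose $k$, depending only on $L,s,d$, so large that the last term is absorbed by the left side. □

## 4. Lower bound theorems

We first bound the additive errors from below, then show that the bounds are sharp, and finally apply them to (1.3). Let $\eta=\eta(L,\sigma)$ be the number in Lemma 3.3 for $s=1+\sigma$, and put
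$$\kappa_*=\begin{cases}1/(1+\sigma),&\dim H<\infty,\\1-\eta,&\dim H=\infty.\end{cases}$$

**Theorem 4.1.** *Let $T:C\to C$ be uniformly $L$-Lipschitzian.*

(i) *If $T$ satisfies (1.1) and is $C^{2,\sigma}$ near $F(T)$, then there is $K$ such that*
$$\|T^nx-p\|\le\big(k_n+K\sqrt{n^{\kappa_*}c_n}\big)\|x-p\|\qquad(x\in C,\ p\in F(T),\ n\in\mathbb N).$$

(ii) *If $C=H$, $T$ satisfies (1.2), and $D^2T$ is bounded and $\sigma$-Hölder on $H$, then there is $K$ such that*
$$\|T^nx-T^ny\|\le\big(k_n+K\sqrt{n^{1-\eta}c_n}\big)\|x-y\|\qquad(x,y\in H,\ n\in\mathbb N).$$
*In particular, $c_n=o(n^{-1+\eta})$ then implies that $T$ is asymptotically nonexpansive.*

*Proof.* (i) For $p\in F(T)$ define $f(x)=TP_C(p+x)-p$ on $H$. Then $f^n(x)=T^nP_C(p+x)-p$. So $f^n$ is $L$-Lipschitz and $\|f^nx\|\le k_n\|x\|+c_n$.

Put $A=DT(p)$ and $Q=\frac12D^2T(p)$. Taylor's formula gives the estimate in (b) for $\|x\|<\delta$. For $\|x\|\ge\delta$ we have
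$$\|fx-Ax-Q(x)\|\le\big(2L\delta^{-s}+\|Q\|\delta^{1-s}\big)\|x\|^{1+s}.$$
Hence the constant sequence $f$ is admissible, with $M_1$ bounded independently of $p$. By (3.3) and Lemma 3.3 or 3.5,
$$\|f^nx-A^nx\|\le K'n^{\kappa_*}\|x\|^2,$$
where $K'$ is independent of $n$, $x$ and $p$. Now apply Lemma 2.4.

(ii) Given $y\in H$, put $f_j(x)=T(T^jy+x)-T^{j+1}y$ for $j\ge0$, and $f_j=I$ for $j<0$. This sequence is admissible, with $M_1$ bounded independently of $y$. Apply (3.3), Lemma 3.3 and Lemma 2.4 to $f_{0,n}(x)=T^n(y+x)-T^ny$. □

**Corollary 4.2.** *Let $T$ be uniformly $L$-Lipschitzian, properly generalized and $C^{2,\sigma}$ near $F(T)$. Then every choice of sequences in (1.1) satisfies*
$$\limsup_{n\to\infty}n^{\kappa_*}c_n>0\qquad\text{and}\qquad\sum_{n=1}^\infty c_n^{1/\kappa_*}=\infty.$$

*Proof.* The first assertion is immediate from Theorem 4.1(i). Suppose the series converges. By averaging, for large $n$ there is an integer $a\in[n/3,2n/3]$ with $c_a^{1/\kappa_*}+c_{n-a}^{1/\kappa_*}=o(1/n)$. Since $T^n=T^aT^{n-a}$, (1.1) also holds with the constants $k_ak_{n-a}\to1$ and $k_ac_{n-a}+c_a=o(n^{-\kappa_*})$. This contradicts the first assertion. □

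Each of the next two examples is a uniformly Lipschitzian map $T:H\to H$ with
$$T0=0,\qquad\sup_x\|T^nx\|\le3n^{-\kappa},\qquad\|DT^n(0)\|\ge2\ \text{ for odd }n.\tag{4.1}$$
It follows that $F(T)=\{0\}$, that (1.1) and (1.2) hold with $k_n=1$ and $c_n=6n^{-\kappa}$, and that $T$ is properly generalized. The closed ball of radius $3$ is invariant, so the domain can also be taken bounded.

**Example 4.3.** Let $H=\mathbb R^d$ with $d\ge2$, and let $s=1+\sigma$ and $\kappa=1/s$. Put
$$G(x)=\frac{x}{(1+\|x\|^s)^{1/s}},\qquad\text{so that}\qquad G^n(x)=\frac{x}{(1+n\|x\|^s)^{1/s}}.$$
The derivative of $G^n$ is symmetric, with eigenvalues $(1+n\|x\|^s)^{-1/s}$ and $(1+n\|x\|^s)^{-1-1/s}$. So $G^n$ is nonexpansive. Also $\|G^nx\|\le n^{-1/s}$.

For $x\ne0$ near $0$ and $j\le3$, the $j$-th derivative of $G-I$ is $O(\|x\|^{2+\sigma-j})$. Hence $G$ is $C^{2,\sigma}$ near $0$. For $\sigma=1$ it is real-analytic.

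Let the linear map $J$ exchange the basis vectors $e_1,e_2$, and let $S$ double $e_2$. Both fix the remaining basis vectors. Put $T=SJGS^{-1}$. Then $T^n=SJ^nG^nS^{-1}$ is $2$-Lipschitz, and $DT^n(0)e_1=2e_2$ for odd $n$. Thus (4.1) holds.

**Example 4.4.** Let $1/2<\kappa<1$ and $a=\kappa-1/2$. On $\ell^2$, let $V$ be the right shift and let $b=(j^a-(j-1)^a)_{j\ge1}$. This vector lies in $\ell^2$ because $a<1/2$. With the inversion $\iota(x)=x/\|x\|^2$, put
$$G(x)=\iota(V\iota(x)+b)\quad(x\ne0),\qquad G(0)=0.$$
The map is well defined, since $V\iota(x)+b$ has first coordinate $1$. Let
$$b^{(n)}=\sum_{i=0}^{n-1}V^ib=\big(j^a-(j-n)_+^a\big)_{j\ge1}.$$
Then $G^n(x)=\iota(V^n\iota(x)+b^{(n)})$, that is,
$$G^n(x)=\frac{V^nx+\|x\|^2b^{(n)}}{D_n(x)},\qquad D_n(x)=1+2\langle V^nx,b^{(n)}\rangle+\|x\|^2\|b^{(n)}\|^2.$$
Applying the identity $\|\iota x-\iota y\|=\|x-y\|/(\|x\|\|y\|)$ twice gives
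$$\|G^nx-G^ny\|=\frac{\|x-y\|}{\sqrt{D_n(x)D_n(y)}}.\tag{4.2}$$

Let $g_n$ be the norm of the first $n$ coordinates of $b^{(n)}$, and let $h_n$ be the norm of the others. Comparison with integrals gives
$$g_n^2=\sum_{j=1}^nj^{2a}\ge\frac{n^{2\kappa}}2,\qquad h_n^2\le n^{2\kappa}\int_0^\infty\big((1+t)^a-t^a\big)^2dt\le n^{2\kappa}\Big(1+\frac1{8(1-\kappa)}\Big).$$
Here we used that $(1+t)^a-t^a$ is decreasing and at most $\min\{1,at^{a-1}\}$. The first $n$ coordinates of $V^nx$ vanish, so
$$D_n(x)\ge(1-h_n\|x\|)^2+g_n^2\|x\|^2\ge\max\Big\{g_n^2\|x\|^2,\ \frac{g_n^2}{g_n^2+h_n^2}\Big\}.$$
By (4.2), $\|G^nx\|\le1/g_n\le\sqrt2\,n^{-\kappa}$, and $G^n$ has Lipschitz constant at most
$$1+\frac{h_n^2}{g_n^2}\le3+\frac1{4(1-\kappa)}.$$
Moreover, $D_1(x)$ is bounded below by a positive multiple of $1+\|x\|^2$. Hence the rational map $G$ is real-analytic, and each of its derivatives is bounded on $\ell^2$.

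Let $S$ double the even coordinates, and put $T=SGS^{-1}$. Then $T$ is uniformly Lipschitzian with $L=6+1/(2(1-\kappa))$. For odd $n$ we have $DT^n(0)e_1=SV^ne_1=2e_{n+1}$. Thus (4.1) holds.

Any infinite-dimensional $H$ can be written as $\ell^2\oplus H'$ with $H'\neq\{0\}$. We transfer the example to $H$ by $(x,x')\mapsto(Tx,0)$.

**Corollary 4.5.** *Let $\dim H\ge2$, $0<\sigma\le1$ and $\kappa>0$. There is a uniformly Lipschitzian, properly generalized mapping in $H$ that is $C^{2,\sigma}$ near its fixed point set and has $c_n=O(n^{-\kappa})$ if and only if*
$$\kappa\le\frac1{1+\sigma}\ \text{ when }\dim H<\infty,\qquad\kappa<1\ \text{ when }\dim H=\infty.$$
*For $\sigma=1$ the mapping can be taken real-analytic.*

*Proof.* Combine Corollary 4.2 with Examples 4.3 and 4.4. □

**Remark 4.6.** (1) In both parts of Theorem 4.1, $\eta$ must depend on $L$. Indeed, Example 4.4 shows that $\eta(L,\sigma)\le1/(2L-12)$ for $L>7$. We do not determine the best $\eta$ for a given $L$.

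(2) Fixed points on the boundary of $C$ must be excluded. On $C=[0,\infty)^2$, repeat Example 4.3 with $G(x)=x/(1+x_1+x_2)$. Then $G^n(x)=x/(1+n(x_1+x_2))$ is $2$-Lipschitz and bounded by $1/n$. The resulting analytic map is properly generalized, although $c_n=O(1/n)$.

We now turn to the hybrid method. In the next two theorems, $\kappa_*$ is the exponent belonging to the mapping $T_i$.

**Theorem 4.7.** *In the setting of Theorem 1.1, suppose that some $T_i$ is properly generalized and $C^{2,\sigma}$ near $F(T_i)$. Assume that $(c_{i,n})_n$ is nonincreasing and that $\varepsilon_n>0$ for all $n$. Assume also that, for some $\lambda\in(0,1)$, every $T_j$ satisfies (1.1) with the constants $k_{j,n}$ and $\lambda c_{j,n}$. Then for every $x_0\notin\Omega$, the sequence (1.3) satisfies*
$$\limsup_{n\to\infty}n^{\kappa_*}\operatorname{dist}(x_n,\Omega)>0.$$

*Proof.* The $n$-th cut is $\Phi_n(z)\le0$, where
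$$\Phi_n(z)=\beta_n\|u_n-z\|^2+(1-\beta_n)\|W_nu_n-z\|^2-\|x_n-z\|^2-(1-\beta_n)\theta_n.$$
This function is affine, with gradient $2(x_n-y_n)$. By Lemmas 2.1 and 2.2 it is nonpositive on $\Omega$, so the scheme is well defined.

Put $\Delta_n=\|x_n-z_0\|$. Then $\theta_n\ge(\gamma_n\Delta_n+\varepsilon_n)^2-\Delta_n^2$. Lemma 2.2, applied with the errors $\lambda c_{j,n}$, gives $\|W_nu_n-z_0\|\le\gamma_n\Delta_n+\lambda\varepsilon_n$. Writing $b_n=2\gamma_n\Delta_n+(1+\lambda)\varepsilon_n$, we obtain
$$\Phi_n(z_0)\le-(1-\beta)(1-\lambda)\varepsilon_nb_n,\qquad\|x_n-y_n\|\le b_n.$$
Hence $C_{n+1}$ contains the closed ball about $z_0$ of radius
$$\rho_n=\min\Big\{\delta,\ \|x_0-z_0\|,\ \tfrac12(1-\beta)(1-\lambda)\min_{j\le n}\varepsilon_j\Big\}.$$
It follows that $\|x_{n+1}-x_0\|\le\operatorname{dist}(x_0,\Omega)-\rho_n$, and so
$$\operatorname{dist}(x_{n+1},\Omega)\ge\rho_n.\tag{4.3}$$
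For $i\le j\le n$ we have $\varepsilon_j\ge\underline\alpha^{\,i}c_{i,j}\ge\underline\alpha^{\,i}c_{i,n}$. The finitely many earlier $\varepsilon_j$ are positive. Thus $\rho_n$ is at least a fixed positive multiple of $c_{i,n}$ for large $n$, and Corollary 4.2 applies. □

The factor $\lambda$ rules out finite termination. In two cases it can be dropped, provided the errors decay regularly and the method does not terminate.

**Theorem 4.8.** *In the setting of Theorem 1.1, suppose that some $T_i$ is properly generalized and $C^{2,\sigma}$ near $F(T_i)$. Assume that $\lim_nn^{\kappa_*}c_{i,n}$ exists in $[0,\infty]$, and that $x_n\ne z_0$ for infinitely many $n$.*

(i) *If $T_j=I$ for all but finitely many $j$, then $\limsup_nn^{\kappa_*}\|x_n-z_0\|>0$.*

(ii) *If $\Omega$ has at least two points, then $\limsup_nn^{\kappa_*/2}\|x_n-z_0\|>0$.*

*Proof.* By Corollary 4.2 the limit is positive, so $\liminf_nn^{\kappa_*}\varepsilon_n>0$. With the preceding notation,
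$$\Phi_n(x_n)=\beta_n\|u_n-x_n\|^2+(1-\beta_n)\big(\|W_nu_n-x_n\|^2-\theta_n\big).$$

In case (i), the $W_n$ have a common Lipschitz constant. So both norms are $O(\Delta_n)$, while $\theta_n\ge\varepsilon_n^2$. If the conclusion fails, then $\Delta_n=o(\varepsilon_n)$.

In case (ii), both norms are $O(\Delta_n+\varepsilon_n)$, while $\theta_n\ge2\varepsilon_n\nabla_n\ge\varepsilon_n\operatorname{diam}\Omega$. If the conclusion fails, then $\Delta_n^2=o(\varepsilon_n)$.

In either case, failure gives $\Phi_n(x_n)\le0$ for all large $n$. Then $x_n\in C_{n+1}\subset C_n$, so $x_{n+1}=x_n$. Since $\Delta_n\to0$, the sequence is eventually equal to $z_0$, contrary to the hypothesis. □

Finally, the exponents in Theorem 4.7 are sharp in the same sense as those in Corollary 4.5.

**Corollary 4.9.** *Let $\kappa=1/(1+\sigma)$ if $2\le\dim H<\infty$, and let $\kappa\in(1/2,1)$ be arbitrary if $\dim H=\infty$. There are data satisfying the hypotheses of Theorem 4.7 for which $\operatorname{dist}(x_n,\Omega)$ lies between two positive multiples of $n^{-\kappa}$.*

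*Proof.* Take $C=H$, $F=0$, $r_n=1$, $\beta_n=0$ and $\alpha_{j,n}=1/2$. Let $T_1=T$ be the map of Example 4.3 or 4.4, with $k_{1,n}=1$ and $c_{1,n}=6n^{-\kappa}$. For $j\ge2$ let $T_j=I$, $k_{j,n}=1$ and $c_{j,n}=0$. Then
$$\Omega=\{0\},\qquad W_n=\tfrac12(I+T^n),\qquad\gamma_n=1,\qquad\varepsilon_n=3n^{-\kappa},$$
and $\lambda=1/2$ is allowed by (4.1).

Let $x_0=e$ be a unit vector spanning a $T$-invariant line. In Example 4.3 take $e$ parallel to $S(e_1+e_2)$, and in Example 4.4 take $e\in H'$. The lower bound follows from (4.3).

By induction, every cut depends only on $\langle z,e\rangle$. Hence $x_n=t_ne$ and $y_n=t_n'e$, with $0\le t_{n+1}\le t_n$ and $|t_n'-t_n/2|\le\varepsilon_n$. If $t_n\ge20\varepsilon_n$, the $n$-th cut gives
$$t_{n+1}\le\frac{t_n+t_n'}2+\frac{2\varepsilon_nt_n+\varepsilon_n^2}{2(t_n-t_n')}\le\frac9{10}t_n.$$
Therefore $t_{n+1}\le\max\{\frac9{10}t_n,20\varepsilon_n\}$ for all $n$, which gives $t_n=O(n^{-\kappa})$. □
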